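\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,times}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Reliable Influence Maximization under Decreasing Cascade Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decreasing cascade (DC) model describes market saturation one user at a time. We ask whether the network as a whole saturates in the same way, and prove that it does. On every directed graph, the probability that the cascade misses a given group is log-supermodular in the seed set, and so is the Laplace transform of its size. Greedy seeding therefore approximates the \emph{exponent} of the failure probability. If some $K$ seeds reach $\eta$ of the $n$ users except with probability $\delta$, we find in time $\mathrm{poly}(n,1/\delta)$ a set of $K$ seeds that reaches $\theta\eta$ users except with probability $2\delta^{1-1/e-\theta}$. We also give online and distributionally robust versions. Improving the constant $1-1/e$ is NP-hard. Under the linear threshold model, it is NP-hard to push the failure probability below a constant even when $\delta=0$.
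\end{abstract}

\section{Introduction}

Diffusion models describe how a message travels from a few seeds to the rest of a social network. The best known are the independent cascade (IC) and linear threshold (LT) models \citep{kkt03}. The decreasing cascade (DC) model \citep{kkt05} adds \emph{market saturation} to IC: a user who has turned down more neighbors is harder for the next neighbor to convince. \citet{kong23} made this property the basis of an online influence maximization problem.

Saturation in DC is an assumption about one user and that user's neighbors. A campaign controls only the seeds, which may be far from the users it cares about. Suppose that the seed set $S$ has failed to reach a group $B$. Is one more seed less likely to reach $B$ when $S$ is larger? In other words, \emph{does a network of saturating users saturate?} Submodularity of the influence spread does not answer this. It concerns the unconditional gain of a seed, and it also holds under LT, where the answer is no.

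The question matters whenever a campaign must succeed reliably, as with the emergency alarms that motivate \citet{kong23}. The usual guarantee for influence maximization (IM), offline or online, is a $1-1/e$ fraction of the best expected reward. For the probability of delivering an alarm, this permits a failure rate of $37\%$ even if the best seed set fails once in ten thousand trials.

We answer the question affirmatively for the general DC model, whose probabilities may depend on the source, the target and the whole set of earlier failures (Theorem~\ref{thm:global}). As a result, greedy seeding turns an optimal failure probability $\delta$ into at most $\delta^{1-1/e}$, which is $0.3\%$ in the example above. Our algorithm DC-Greedy attains this rate online, up to a factor arbitrarily close to one, without knowing the activation probabilities (Theorem~\ref{thm:online}). Offline, it finds a single set of $K$ seeds with a guarantee on the lower tail of the spread, or on the worst-case spread over a Kullback--Leibler (KL) ball (Theorem~\ref{thm:offline}). To our knowledge these guarantees are new even for IC. Finally, the exponent $1-1/e$ is optimal (Theorem~\ref{thm:hardDC}), and no positive exponent is achievable under LT (Theorem~\ref{thm:hardLT}).

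\section{Related Work}

The influence spread is submodular under IC, LT and DC \citep{kkt03,kkt05}. \citet{mr10} prove that submodular activation functions give a submodular expectation for every monotone submodular reward of the final set. The higher-order version of this local-to-global principle was conjectured by \citet{chen18} and proved by \citet{chen26}. LT satisfies all of these hypotheses, so they do not imply our multiplicative inequality. In the online setting, \citet{kong23} obtain $O(nm\sqrt{T\log T})$ scaled regret for the expected spread on $n$ nodes and $m$ edges. They consider the count-based DC model, in which the $i$-th attempt on $v$ succeeds with probability $p_v(i)$.

The closest results to Theorem~\ref{thm:global} come from percolation theory. For IC, log-supermodularity of the probability of missing a set is due to \citet{bk01} and, for directed graphs, to \citet[Section 3]{bhk06}. We borrow their scheme of proof, an induction on the nodes through the four functions theorem of \citet{ad78}. Their argument explores independent edges backward from the target. DC has no live-edge representation in general, so we explore forward from the seeds and replace the FKG inequality by a coupling of thresholds. \citet[proof of Theorem 1.13]{liggett06} shows that a single-site update with an increasing submodular birth rate preserves decreasing log-supermodular functions. Applied in topological order, this yields the last assertion of Theorem~\ref{thm:global} on acyclic networks. On networks with cycles a node must remember the attempts it has survived, and the process is not a spin system of that kind.

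\citet{zhang14} introduce seeding with a probabilistic coverage guarantee and show that the natural objectives are not submodular. Their algorithm uses $O(\log n)$ times more seeds, plus an additive term that depends on the concentration of the spread. The conditional value at risk of a stochastic submodular function is inapproximable in general \citep{maehara15}, and \citet{oy17} and \citet{wilder18} optimize portfolios of sets instead. Robust formulations use logarithmically more seeds \citep{hk16} or a distribution over sets \citep{swj19}. We keep one set and the original budget, and assume no concentration.

\section{Setting}

The network is a directed graph $G=(V,E)$ with $n$ nodes, and $N(v)$ is the set of in-neighbors of $v$. Initially the seeds are active. Every node that becomes active makes one attempt on each inactive out-neighbor. The attempt of $u$ on $v$ succeeds with probability $p_v(u,S')$, where $S'$ is the set of nodes that have already failed on $v$. The DC model has two requirements.

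\textbf{Decreasing.} If $S'\subseteq S''\subseteq N(v)\setminus\{u\}$, then $p_v(u,S')\ge p_v(u,S'')$.

\textbf{Order-independence.} For $A\subseteq V$, the probability $g_v(A)$ that all attempts of $A\cap N(v)$ on $v$ fail is the same for every order of these attempts.

We write $C(S)$ for the random final active set and $S+u$ for $S\cup\{u\}$. The next definition expresses the decreasing property without reference to a particular node.

\begin{definition}[Saturating function]
A function $f:2^V\to[0,1]$ is saturating if $f(\emptyset)=1$, $f$ is nonincreasing, and
\[
f(X)f(Y)\le f(X\cup Y)f(X\cap Y)\qquad\text{for all }X,Y\subseteq V.
\]
\end{definition}

A positive $f$ is saturating exactly when $-\ln f$ is monotone, submodular and zero at $\emptyset$. Under DC every $g_v$ is saturating (Lemma~\ref{lem:local}).

We use the threshold description of \citet{kkt05}. Let $(U_v)_{v\in V}$ be independent and uniform on $(0,1]$. Call $A$ \emph{closed} if $U_v\le g_v(A)$ for all $v\notin A$. Starting from $S$, repeatedly add a node $v$ with $U_v>g_v(A)$ to the current set $A$. The process ends at the least closed set containing $S$. This set has the law of $C(S)$, because
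\[
\PP\big(U_v>g_v(S'+u)\mid U_v\le g_v(S')\big)=p_v(u,S').
\]
The construction makes sense for any family of saturating functions $(g_v)$. In it, $C(S)$ is increasing in $S$ and $C(\emptyset)=\emptyset$.

A \emph{loss} is a saturating function $\ell$, and the expected loss of a seed set is $L(S)=\E[\ell(C(S))]$. Three examples are
\[
\ell(A)=\mathbf 1\{A\cap B=\emptyset\},\qquad \ell(A)=e^{-\lambda|A|},\qquad \ell(A)=\delta^{\min\{|A|,\eta\}/\eta},
\]
where $B\subseteq V$, $\lambda,\eta>0$ and $\delta\in(0,1)$. Seeds come from a nonempty candidate set $V_0\subseteq V$. Let $\cS=\{S\subseteq V_0:|S|\le K\}$ and $L^*=\min_{S\in\cS}L(S)$. Throughout, $\alpha=1-1/e$.

In the online problem the agent picks a seed set in each round $t$, a fresh cascade $C_t$ runs, and the agent observes only $\ell(C_t)$. In the offline problem a round is a simulation.

Finally, let $P_S$ be the law of $C(S)$. For $R>0$, the \emph{robust spread} is
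\begin{equation}\label{eq:dual}
\rho_R(S)=\min_{Q:\ \mathrm{KL}(Q\|P_S)\le R}\E_{A\sim Q}|A|
=\sup_{\lambda>0}\frac{H_\lambda(S)-R}{\lambda},
\qquad H_\lambda(S)=-\ln\E\, e^{-\lambda|C(S)|}.
\end{equation}
The second equality is the dual representation of the entropic value at risk \citep{aj12}. The law $Q$ may correlate the users arbitrarily.

\section{The DC-Greedy Algorithm}

DC-Greedy (Algorithm~\ref{alg}) builds its seed set in $J$ stages. We take $J=K$ unless extra seeds are allowed. In each stage it tests every candidate until $\nu$ failures have been recorded, and keeps the one that lasted longest. Good candidates are tested for a long time, but every test incurs expected loss at most $\nu$.

\begin{algorithm}[ht]
\caption{DC-Greedy}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} candidates $V_0$; budget $K$; stages $J$; $\eps\in(0,1]$; $\gamma\in(0,1/2]$
\STATE \textbf{Initialize:} $\hat S=\emptyset$, \ $s=\lceil \frac2\eps(2K\ln n+\ln\frac1\gamma)\rceil$, \ $\nu=s+\lceil 2Ks/\eps\rceil$
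\FOR{$j=1,\dots,J$}
\FOR{each $u\in V_0$}
\STATE $\tau_u=0$
\REPEAT
\STATE Play $\hat S+u$ and record a failure with probability $\ell(C_t)$
\STATE Add an independent exponential variable of mean $1$ to $\tau_u$
\UNTIL{$\nu$ failures have been recorded in this test}
\ENDFOR
\STATE Add to $\hat S$ a node $u$ with the largest $\tau_u$
\ENDFOR
\STATE Play $\hat S$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

The components are standard: the greedy rule \citep{nwf78}, its explore-then-commit form \citep{nie22}, and the estimator of \citet{huber17}, whose relative error does not depend on the mean. The contribution lies in the guarantee.

\subsection{Loss Bounds}

\begin{theorem}\label{thm:online}
Let $\alpha_J=1-e^{-J/K}$. For every DC model, loss $\ell$ and horizon $T$, DC-Greedy satisfies
\[
\E\Big[\sum_{t=1}^T\ell(C_t)\Big]\le e^{\eps}(L^*)^{\alpha_J}\,T+nJ\nu .
\]
If $\ell\ge\ell_0>0$, the tests take at most $nJ\nu/\ell_0$ rounds in expectation, and $L(\hat S)\le e^\eps(L^*)^{\alpha_J}$ with probability at least $1-\gamma$.
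\end{theorem}

For $J=K$ and $\gamma=1/2$, the bound is $e^\eps(L^*)^{\alpha}T+O(nK^3\eps^{-2}\log n)$. A sublinear $\alpha$-scaled regret for the reward $1-\ell$ would only give the loss rate $1-\alpha(1-L^*)$. That rate is at least $(L^*)^\alpha$ by concavity, and is never below $1/e$.

Extra seeds also help much faster than submodularity predicts. If $L^*\le\delta<1/e$, then $J=\lceil K\ln(\ln(1/\delta)/\eps)\rceil$ seeds give loss rate $e^{2\eps}\delta$. The usual greedy analysis of $1-L$ needs about $K\ln(1/(\eps\delta))$ seeds.

The next theorem concerns two objectives that are not submodular.

\begin{theorem}\label{thm:offline}
Consider any DC model. In each case below, a set $\hat S\in\cS$ with the stated property can be found with probability at least $1-\gamma$.
\begin{enumerate}
\item[(a)] Given $\eta>0$ and $\delta\in(0,1)$ such that some $S\in\cS$ has $\PP(|C(S)|<\eta)\le\delta$,
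\[
\PP\big(|C(\hat S)|\le\theta\eta\big)\le 2\,\delta^{\,1-1/e-\theta}\qquad\text{for all }\theta\in[0,1].
\]
The expected number of simulations is $O(nK^3\delta^{-1}\log(n/\gamma))$.
\item[(b)] Given $R>0$ and $\eps\in(0,\alpha)$,
\[
\rho_{(\alpha-\eps)R}(\hat S)\ge(\alpha-\eps)\max_{S\in\cS}\rho_R(S).
\]
The expected number of simulations is $e^{5R/\eps}\,\mathrm{poly}(n,1/\eps,1/R,\log(1/\gamma))$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:online} and~\ref{thm:offline} are proved in Appendix~\ref{app:upper}. Both rest on the following property of the diffusion.

\subsection{The Global Decreasing Condition under the DC Model}

\begin{theorem}\label{thm:global}
Suppose that every $g_v$ is saturating. Let $f_1,\dots,f_4:2^V\to[0,\infty)$, with $f_3$ and $f_4$ nonincreasing, satisfy
\[
f_1(A)f_2(A')\le f_3(A\cup A')f_4(A\cap A')\qquad\text{for all }A,A'\subseteq V.
\]
Then the functions $F_i(S)=\E[f_i(C(S))]$ satisfy
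\begin{equation}\label{eq:four}
F_1(X)F_2(Y)\le F_3(X\cup Y)F_4(X\cap Y)\qquad\text{for all }X,Y\subseteq V.
\end{equation}
In particular, if $\ell$ is saturating, then so is $L$.
\end{theorem}

Taking $\ell(A)=\mathbf 1\{A\cap B=\emptyset\}$ answers our question. The end-to-end activation probability
\[
\PP\big(C(S+u)\cap B\ne\emptyset\ \big|\ C(S)\cap B=\emptyset\big)=1-\frac{L(S+u)}{L(S)}
\]
is nonincreasing in $S$ wherever it is defined. No weaker local assumption suffices, since $L=g_v$ on the leaves of a star directed toward $B=\{v\}$.

Also take $(f_1,f_2,f_3,f_4)=(\ell a,\ell b,\ell,\ell ab)$ for nonincreasing $a,b\ge0$, with $X=Y$. This shows that the active set is positively associated given that it misses $B$, which extends to DC a result of \citet{bhk06}. The extension goes beyond live-edge models. For example, if $v$ has three in-neighbors and $(p_v(1),p_v(2),p_v(3))=(\frac13,\frac13,0)$, inclusion--exclusion would make all three edges live with probability $-\frac19$.

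\begin{proof}[Proof of Theorem~\ref{thm:global}]
We use induction on $|V|$, over all saturating families $(g_v)$ and all $f_1,\dots,f_4$. Since $C(S)$ increases with $S$, the functions $F_3$ and $F_4$ are nonincreasing. Put $Z=X\cap Y$.

\emph{Case 1: $Z=\emptyset$.} This includes the base case $V=\emptyset$. Take independent threshold vectors $U$ and $U'$. Let $A$ be the cascade from $X$ under $U$, and $A'$ the cascade from $Y$ under $U'$. Define
\[
U''_v=\begin{cases}U_v,&v\in A,\\ g_v(A)\,U'_v,&v\notin A.\end{cases}
\]
We claim that $U''$ has the law of $U$. For a fixed $D\supseteq X$, the event $A=D$ says that $D$ is closed and that the process restricted to $D$ activates all of $D$. The first condition is $U_v\le g_v(D)$ for all $v\notin D$. The second involves only $(U_v)_{v\in D}$. Hence, given $A$ and $(U_v)_{v\in A}$, the remaining $U_v$ are independent and uniform on $(0,g_v(A)]$. The vector $U''$ resamples them from this conditional law, which proves the claim.

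The set $A'$ is closed under $U'$. So for every $v\notin A\cup A'$,
\[
U''_v\le g_v(A)g_v(A')\le g_v(A\cup A')g_v(A\cap A')\le g_v(A\cup A').
\]
Thus $A\cup A'$ is closed under $U''$, and it contains the cascade $A''$ from $X\cup Y$ under $U''$. By the independence of $A$ and $A'$ and the monotonicity of $f_3$ and $f_4$,
\[
F_1(X)F_2(Y)\le\E[f_3(A\cup A')f_4(A\cap A')]\le\E[f_3(A'')]\,f_4(\emptyset)=F_3(X\cup Y)F_4(\emptyset).
\]

\emph{Case 2: $Z\neq\emptyset$.} Let the common seeds make their attempts first. They activate the set
\[
\mathbf W=\{v\notin Z:U_v>g_v(Z)\}.
\]
Its law $\pi$ is a product measure, so $\pi(W)\pi(W')=\pi(W\cup W')\pi(W\cap W')$ for all $W,W'\subseteq V\setminus Z$.

On the smaller node set $V\setminus Z$, define
\[
g^Z_v(A)=\frac{g_v(Z\cup A)}{g_v(Z)},\qquad f_i^Z(A)=f_i(Z\cup A).
\]
If $g_v(Z)=0$, then $v$ always lies in $\mathbf W$, and we put $g_v^Z\equiv1$. Each $g^Z_v$ is saturating, and the $f_i^Z$ satisfy the hypotheses of the theorem. Let $F_i^Z$ be the corresponding expectations.

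Fix $S\supseteq Z$ and condition on $\mathbf W=W$. Every closed set containing $S$ contains $W$. The variables $U_v/g_v(Z)$ for $v\notin Z\cup W$ are independent and uniform on $(0,1]$. For $W\subseteq A\subseteq V\setminus Z$, the set $Z\cup A$ is closed exactly when $U_v/g_v(Z)\le g_v^Z(A)$ for all $v\notin Z\cup A$. So $C(S)\setminus Z$ is distributed as the cascade of the smaller model from $W\cup(S\setminus Z)$, and
\begin{equation}\label{eq:restart}
F_i(S)=\sum_{W}\pi(W)\,F_i^Z\big(W\cup(S\setminus Z)\big).
\end{equation}

Let $(S_1,S_2,S_3,S_4)=(X,Y,X\cup Y,Z)$, and let $a_i(W)$ be the summand of \eqref{eq:restart} for $F_i(S_i)$. The sets $W\cup(X\setminus Z)$ and $W'\cup(Y\setminus Z)$ have union $W\cup W'\cup(S_3\setminus Z)$, and their intersection contains $W\cap W'$. The induction hypothesis, the monotonicity of $F_4^Z$ and the identity for $\pi$ therefore give
\[
a_1(W)\,a_2(W')\le a_3(W\cup W')\,a_4(W\cap W')\qquad\text{for all }W,W'\subseteq V\setminus Z.
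\]
The four functions theorem \citep{ad78} states that nonnegative functions with this property satisfy $(\sum a_1)(\sum a_2)\le(\sum a_3)(\sum a_4)$. By \eqref{eq:restart}, this is \eqref{eq:four}.

For the last assertion take all $f_i=\ell$, and note that $L$ is nonincreasing with $L(\emptyset)=1$.
\end{proof}

\section{Hardness}

In both results of this section every node may be seeded, that is, $V_0=V$. A single hub then cannot act as a bottleneck, because it could be chosen as a seed. The reductions, given in Appendix~\ref{app:hard}, use groups of nodes in which no member has much effect alone.

\subsection{Homogeneous Activation Probabilities}

Networks in which $p_v(u,S')$ depends only on $v$ belong both to IC and to the count-based DC model.

\begin{theorem}\label{thm:hardDC}
Fix $R>0$ and $\eps\in(0,1/4)$, and let $\delta=e^{-R}$. For such networks it is NP-hard to distinguish between the following cases.
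\begin{itemize}
\item[(i)] Some $S\in\cS$ has $\PP(|C(S)|<n^{1-\eps})\le\delta$ and $\rho_R(S)\ge n^{1-\eps}$.
\item[(ii)] Every $S\in\cS$ has $\PP(|C(S)|\le n^{\eps})\ge\delta^{\alpha+\eps}$ and $\rho_{(\alpha+\eps)R}(S)\le n^{\eps}$.
\end{itemize}
\end{theorem}

Since $\delta$ is constant, a proposed seed set can be checked by simulation. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm improves the constant $1-1/e$ in the exponent of Theorem~\ref{thm:offline}(a) or in the radius of Theorem~\ref{thm:offline}(b). This holds even if a factor $n^{1-2\eps}$ is given up in the spread. The factor $\alpha$ in front of the maximum in Theorem~\ref{thm:offline}(b) is optimal too, because deterministic networks encode maximum coverage \citep{feige98}. So each of the two constants in that bound is best possible regardless of the other.

\subsection{Networks without Saturation}

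Call a model \emph{concave} if $1-g_v(A)$ is a concave function of $|A\cap N(v)|$ for every $v$. An example is LT with weights $1/|N(v)|$. It is the count-based model with the \emph{increasing} sequence $p_v(i)=1/(|N(v)|-i+1)$.

\begin{theorem}\label{thm:hardLT}
Fix $\eps\in(0,1/4)$. For concave models it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[(i)] Some $S\in\cS$ has $|C(S)|\ge n/2$ with probability one.
\item[(ii)] Every $S\in\cS$ has $\PP(|C(S)|\le n^\eps)\ge 1/e-\eps$.
\end{itemize}
The same holds for LT with weights $1/|N(v)|$, with an absolute constant $c_0>0$ in place of $1/e-\eps$.
\end{theorem}

The expected spread is submodular in all concave models \citep{mr10}. The failure rate $1/e$ of the usual analysis is thus the true limit of submodularity, and the decreasing property is what removes it.

\section{Conclusion}

Saturation passes from individual users to the whole network. This leaves the approximation ratio for the expected spread unchanged, but it makes reliable seeding tractable under DC with the optimal exponent $1-1/e$, while the same task is hard under LT.

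Two questions remain open. The trade-off in Theorem~\ref{thm:offline}(a) is shown to be optimal only at its ends, $\theta\to0$ and $\theta\to1-1/e$. Also, the offline running time is polynomial in $1/\delta$, and we do not know whether it can be made polynomial in $\log(1/\delta)$ when the probabilities are given explicitly.

\appendix

\section{Important Lemmas}

\begin{lemma}\label{lem:local}
Under the DC model every $g_v$ is saturating.
\end{lemma}
\begin{proof}
Clearly $g_v(\emptyset)=1$ and $g_v$ is nonincreasing. For the inequality we may assume $X,Y\subseteq N(v)$. Write $X\setminus Y=\{u_1,\dots,u_k\}$, and for $D\subseteq Y$ put
\[
a(D)=\prod_{i=1}^k\big(1-p_v(u_i,D\cup\{u_1,\dots,u_{i-1}\})\big).
\]
Order-independence gives $g_v(X)=g_v(X\cap Y)a(X\cap Y)$ and $g_v(X\cup Y)=g_v(Y)a(Y)$. The decreasing property gives $a(X\cap Y)\le a(Y)$, and the inequality follows.
\end{proof}

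\begin{lemma}\label{lem:floor}
If $f$ is saturating and $\ell_0\in[0,1]$, then $\ell_0+(1-\ell_0)f$ is saturating.
\end{lemma}
\begin{proof}
Let $a,b,c,d$ be the values of $f$ at $X\cap Y$, $X$, $Y$, $X\cup Y$. Since $bc\le ad$, it suffices to show $b+c\le a+d$. This is trivial if $a=0$. Otherwise it follows from $a(a+d-b-c)\ge(a-b)(a-c)\ge0$.
\end{proof}

\begin{lemma}\label{lem:step}
If $L(S)>0$, then $\min_{u\in V_0}L(S+u)\le L(S)^{1-1/K}(L^*)^{1/K}$.
\end{lemma}
\begin{proof}
Let $\{o_1,\dots,o_k\}$ be optimal, where $k\le K$, and put $S_i=S\cup\{o_1,\dots,o_i\}$. Let $r=\min_uL(S+u)/L(S)\le1$. Theorem~\ref{thm:global} gives $L(S_{i-1})L(S+o_i)\le L(S_i)L(S)$, so $L(S_i)\ge rL(S_{i-1})$. Hence $L^*\ge L(S_k)\ge r^KL(S)$.
\end{proof}

\section{Proof of Theorems~\ref{thm:online} and~\ref{thm:offline}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $\hat S_j$ be the set after stage $j$. Consider the test of $u$ in stage $j$, and put $\mu=L(\hat S_{j-1}+u)$. Given the past, its rounds record failures independently with probability $\mu$. If $\mu>0$, the increase of $\tau_u$ from one failure to the next is a geometric sum of exponential variables, hence exponential with rate $\mu$. So $\Gamma_{j,u}=\mu\tau_u$ has the $\mathrm{Gamma}(\nu,1)$ law, whatever the past. If $\mu=0$, the test never ends and no more loss is incurred. In that case let this and all later $\Gamma_{j,u}$ be fresh Gamma variables. The $\Gamma_{j,u}$ are then independent and identically distributed.

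Put $\Pi_j=\max_u\Gamma_{j,u}/\min_u\Gamma_{j,u}$. Suppose that all tests end. The selection rule and Lemma~\ref{lem:step} give
\[
L(\hat S_j)\le\Pi_j\min_uL(\hat S_{j-1}+u)\le\Pi_j\,L(\hat S_{j-1})^{1-1/K}(L^*)^{1/K}.
\]
Let $w_j=(1-1/K)^{J-j}$, with $w_J=1$, and $\Pi=\prod_j\Pi_j^{w_j}$. Iterating from $L(\emptyset)=1$,
\begin{equation}\label{eq:final}
L(\hat S_J)\le\Pi\cdot(L^*)^{1-(1-1/K)^J}\le\Pi\cdot(L^*)^{\alpha_J}.
\end{equation}

Bound the maximum ratio by the sum over all pairs of candidates. The moments of the Gamma law give
\[
\E\,\Pi_j^s\le n^2\,\E[\Gamma^s]\,\E[\Gamma^{-s}]=n^2\prod_{i=0}^{s-1}\frac{\nu+i}{\nu-s+i}\le n^2e^{s^2/(\nu-s)}\le n^2e^{s\eps/(2K)}.
\]
We have $w_j\le1$ and $\sum_jw_j\le K$. By independence, Jensen's inequality and the choice of $s$,
\[
\E\,\Pi^s\le\prod_j(\E\,\Pi_j^s)^{w_j}\le n^{2K}e^{s\eps/2}\le\gamma e^{s\eps}.
\]
Therefore $\E\,\Pi\le e^\eps$ and $\PP(\Pi>e^\eps)\le\gamma$.

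The expected loss of the test rounds equals the expected number of recorded failures, which is at most $nJ\nu$. By \eqref{eq:final}, the other rounds contribute at most $e^\eps(L^*)^{\alpha_J}T$. If $\ell\ge\ell_0$, each test lasts at most $\nu/\ell_0$ rounds in expectation, and \eqref{eq:final} gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
(a) Use the loss $\ell(A)=\delta^{\min\{|A|,\eta\}/\eta}\ge\delta$. The assumption gives $L^*\le2\delta$. Theorem~\ref{thm:online} with $J=K$ and $\eps=1/4$ gives
\[
L(\hat S)\le e^{1/4}(2\delta)^\alpha\le2\delta^\alpha
\]
within the stated number of simulations. Since $\ell(A)\ge\delta^\theta$ when $|A|\le\theta\eta$, Markov's inequality completes the proof.

(b) Put $\kappa=\eps/5$, $\Lambda=R/\kappa$, $\zeta=\kappa\min\{1,R\}$ and $\ell_0=\zeta e^{-\Lambda}$. Consider the grid of values $(R/n)(1-\kappa)^{-i}$, $i\ge0$, up to the first one that is at least $\Lambda$. It has $O(\kappa^{-1}\log(n/\kappa))$ points.

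For each grid value $\lambda$ use the loss $\ell_0+(1-\ell_0)e^{-\lambda|A|}$, which is saturating by Lemma~\ref{lem:floor}. Let $\tilde H_\lambda$ be minus the logarithm of its expectation. Then
\begin{equation}\label{eq:trunc}
\min\{H_\lambda(S),\Lambda\}-\zeta\le\tilde H_\lambda(S)\le H_\lambda(S).
\end{equation}
DC-Greedy with accuracy $\zeta$ returns $S_\lambda$ with $\tilde H_\lambda(S_\lambda)\ge\alpha\max_{S\in\cS}\tilde H_\lambda(S)-\zeta$. By the multiplicative Chernoff bound, $O(\ell_0^{-1}\zeta^{-2}\log(1/\gamma'))$ more simulations give an estimate $\hat H_\lambda\in[\tilde H_\lambda(S_\lambda)-\zeta,\tilde H_\lambda(S_\lambda)]$. We give each of these steps error probability $\gamma'$, equal to $\gamma$ divided by twice the grid size, and assume that all succeed.

Output the set $S_\lambda$ with the largest score $(\hat H_\lambda-(\alpha-\eps)R)/\lambda$. By \eqref{eq:dual} and \eqref{eq:trunc}, each score is at most $\rho_{(\alpha-\eps)R}(S_\lambda)$. It remains to find one large score.

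Let $S^*$ attain $\rho^*=\max_{S\in\cS}\rho_R(S)\ge1$, and put $h(\lambda)=H_\lambda(S^*)$. The function $h$ is continuous, increasing and concave, with $\lambda\le h(\lambda)\le n\lambda$. Choose $\lambda_1\in[\Lambda/n,\Lambda]$ with $h(\lambda_1)=\Lambda$. The quotient $(h(\lambda)-R)/\lambda$ is negative for $\lambda<R/n$. By concavity it is at most $\Lambda/\lambda_1$ for $\lambda\ge\lambda_1$, and at $\lambda_1$ it equals $(1-\kappa)\Lambda/\lambda_1$. So by \eqref{eq:dual}, some $\lambda_0\in[R/n,\lambda_1]$ has $h(\lambda_0)\ge R+(1-\kappa)\lambda_0\rho^*$. Take a grid value $\lambda\in[\lambda_0,\lambda_0/(1-\kappa)]$. Then
\[
\min\{h(\lambda),\Lambda\}\ge h(\lambda_0)\ge(1-2\kappa)(R+\lambda\rho^*).
\]
Consequently
\[
\hat H_\lambda\ge\alpha(1-2\kappa)(R+\lambda\rho^*)-3\zeta\ge(\alpha-\eps)(R+\lambda\rho^*),
\]
so the score of this $\lambda$ is at least $(\alpha-\eps)\rho^*$. The simulation count follows from Theorem~\ref{thm:online} and $1/\ell_0=e^{5R/\eps}/\zeta$.
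\end{proof}

\section{Proof of Theorems~\ref{thm:hardDC} and~\ref{thm:hardLT}}\label{app:hard}

We use two known gap problems.

\emph{Maximum coverage} \citep{feige98}. Fix $\xi>0$. Given a family of subsets of an $M$-element universe and an integer $K$, it is NP-hard to distinguish whether some $K$ sets cover everything or any $K$ sets cover at most $(\alpha+\xi)M$ elements. By replicating the elements, we may assume that $K\le\xi M$, that there are at most $M$ sets, and that $M$ exceeds any given constant. In the \emph{coverage network}, each set node activates its element nodes with probability one. In a no-instance, the active elements and the seeds together number at most $(\alpha+2\xi)M$.

\emph{Vertex cover} \citep{py91,almss98}. There are constants $d$ and $\xi_0>0$ for which the following is NP-hard. Given $K$ and an $M$-vertex graph with all degrees in $[1,d]$, distinguish whether it has a vertex cover of size at most $K$ or none of size at most $K+\xi_0M$.

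\begin{proof}[Proof of Theorem~\ref{thm:hardDC}]
Choose $\xi>0$ with $(1+3\xi)(\alpha+2\xi)<\alpha+\eps$, a rational $b$ with $(1+2\xi)R<2b<(1+3\xi)R$, and an integer $c>4/\eps$. Add a \emph{crowd} of $q=M^c$ nodes to the coverage network. Every element node and crowd node points to all other crowd nodes, with activation probability $p=(1+b/M)/q$. The crowd is a slightly supercritical Reed--Frost epidemic. We have $q\le n\le2q$. Throughout, $M$ is large in terms of the constants.

\emph{Yes-instance.} Seed a cover, so that all $M$ elements become active. Let the active element and crowd nodes make their attempts one node at a time. Let $Y_i$ be the number still waiting after $i$ steps, so $Y_0=M$. Stop when $Y_i=0$ or at least $q/M^2$ crowd nodes are active. Before then, a step activates a $\mathrm{Bin}(q',p)$ number of nodes, where $q'\ge(1-M^{-2})q$. For $z=(1+2\xi)R/M$,
\[
q'p\,(1-e^{-z})\ge z\Big(1+\frac bM-\frac z2-O(M^{-2})\Big)\ge z.
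\]
Since $\E\,e^{-z\,\mathrm{Bin}(q',p)}\le\exp(-q'p(1-e^{-z}))$, the stopped process $e^{-zY_i}$ is a supermartingale. Optional stopping gives
\[
\PP\big(|C(S)|<M^{c-2}\big)\le e^{-zM}=e^{-(1+2\xi)R}.
\]
Choose a constant $c'>0$ with $e^{-(1+2\xi)R}+e^{-c'}\le e^{-(1+\xi)R}$, and let $\lambda=c'/M^{c-2}$. Then $H_\lambda(S)\ge(1+\xi)R$, so $\rho_R(S)\ge\xi RM^{c-2}/c'$ by \eqref{eq:dual}. As $n^{1-\eps}\le2M^{c-4}$, case (i) holds.

\emph{No-instance.} Fix $S\in\cS$. The number of active element and crowd nodes is stochastically dominated by the total progeny $\Sigma$ of a branching process with $a\le(\alpha+2\xi)M$ ancestors and offspring law $\mathrm{Bin}(q,p)$.

Let $\varphi(y)=(1-p+py)^q$ and $t=e^{-1/M^3}$. Let $\Psi=\E\,t^{\Sigma_1}$, where $\Sigma_1$ is the total progeny of one ancestor and $t^\infty=0$. Then $\Psi=t\varphi(\Psi)$. The convex function $t\varphi(y)-y$ vanishes at $\Psi$ and is negative at $1$, so it is negative on $(\Psi,1]$. For $z=(1+3\xi)R/M$ we have
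\[
\ln\frac{t\varphi(e^{-z})}{e^{-z}}=z\Big(\frac z2-\frac bM\Big)+O(M^{-3})>0,
\]
and hence $\Psi\ge e^{-z}$. It follows that
\[
\PP(\Sigma\le M^4)\ge\E\,t^\Sigma-t^{M^4}\ge e^{-(1+3\xi)(\alpha+2\xi)R}-e^{-M}\ge\delta^{\alpha+\eps}.
\]
Since $K+M^4\le n^\eps$, we get $\PP(|C(S)|\le n^\eps)\ge\delta^{\alpha+\eps}$. Conditioning $P_S$ on this event gives a law at KL divergence at most $(\alpha+\eps)R$ from $P_S$. So case (ii) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardLT}]
We first turn an expected fraction of inactive nodes into a probability of almost total failure. Take a base network with $n_0\ge K$ nodes, where $n_0$ is large, and a set of \emph{output} nodes, which we call layer $0$. Put $w=n_0^2$, $h=w^2$ and $D=w^c$ for an integer $c>4/\eps$. Append layers $1,\dots,D$ of $w$ nodes each. Every new node is an LT node with equal weights, whose in-neighbors are the whole previous layer.

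Equivalently, as in the Wright--Fisher model, each new node picks an independent uniform parent in the previous layer, and is active exactly when it is a seed or its parent is active. If all outputs are active, then so are all layers, and $|C(S)|\ge n/2$.

Now let $S$ be any set of at most $K$ seeds, and let $\mu$ be the expected fraction of inactive outputs. We claim that
\begin{equation}\label{eq:amplify}
\PP\big(|C(S)|\le n^\eps\big)\ge\mu-K/w-Dwe^{-w}=\mu-o(1).
\end{equation}
Pick $x_D$ uniformly in the last layer, and let $x_i$ be its ancestor in layer $i$. Each $x_i$ is uniform in its layer and independent of the base network. So with probability at least $\mu-K/w$, the output $x_0$ is inactive and none of $x_1,\dots,x_D$ is a seed. All the $x_i$ are then inactive.

Two distinct ancestral lines merge with probability $1/w$ at each step into a layer of width $w$. Hence, except with probability $Dw(1-1/w)^h\le Dwe^{-w}$, for every $i>h$ all nodes of layer $i$ have the same ancestor in layer $i-h$. This ancestor must be $x_{i-h}$.

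When both events hold, a layer $i>h$ contains an active node only if one of the layers $i-h+1,\dots,i$ contains a seed. So at most $(K+1)h$ new layers contain active nodes, and
\[
|C(S)|\le n_0+(K+1)w^3\le w^4\le n^\eps.
\]
This proves \eqref{eq:amplify}.

For concave models, take the coverage network with $\xi=\eps/3$ as the base and its elements as outputs. An element with $k$ active in-neighbors is activated with probability $\min\{k,1\}$, which is concave. A cover activates all outputs. In a no-instance $\mu\ge1/e-2\xi$ for every seed set, and \eqref{eq:amplify} gives (ii).

For LT, take the vertex cover graph as the base, with each edge in both directions, weights $1/|N(v)|$, and all vertices as outputs. A vertex cover activates all outputs surely. In a no-instance, a maximal matching among the unseeded vertices covers more than $\xi_0M$ vertices, because these vertices and the seeded ones form a vertex cover. For each matched pair, with probability at least $1/d^2$ both ends have thresholds that require all of their neighbors. Neither end is then ever activated. Hence $\mu\ge\xi_0/d^2$, and \eqref{eq:amplify} gives the claim with $c_0=\xi_0/(2d^2)$.
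\end{proof}

\end{document}
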